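# Second-Order Information in Non-Convex Stochastic Optimization: A Short Proof of the $\epsilon^{-3}$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani, Carmon, Duchi, Foster, Sekhari and Sridharan showed that $O(\epsilon^{-3})$ stochastic gradients and Hessian-vector products suffice to find an $\epsilon$-stationary point, and that no zero-respecting method of any order does better. We give short, self-contained proofs of both statements, with explicit dependence on all problem parameters. One variance computation and one trust-region inequality yield both of their upper bounds. The lower bound comes from smoothing a piecewise linear function of two variables. The proofs also improve a lower-order term, remove a factor $\sqrt{\log d}$, and improve the dependence on the oracle order.

## 1 Introduction

Suppose that $F:\mathbb R^d\to\mathbb R$ is smooth and bounded below, and that we seek an *$\epsilon$-stationary point*, meaning $x$ with $\|\nabla F(x)\|\le\epsilon$. We see $F$ only through unbiased estimates of its derivatives, with fresh noise at every query. Write $\Delta$ for the initial optimality gap, $L_q$ for the Lipschitz constant of $\nabla^qF$, and $\sigma_q^2$ for the variance of the estimate of $\nabla^qF$.

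The main result of Arjevani et al. [1] is that this task has complexity $\epsilon^{-3}$ for every oracle order $p\ge2$. Their Theorem 1 states that
$$
O\Big(\frac{\Delta\sigma_1\sigma_2}{\epsilon^3}+\frac{\Delta\sigma_1\sqrt{L_2}}{\epsilon^{2.5}}+\frac{\Delta L_1}{\epsilon^2}\Big)\tag{1}
$$
gradients and Hessian-vector products (HVPs) suffice when $\epsilon<\min\{\sigma_1,\sqrt{\Delta L_1}\}$. Their Theorem 2 uses full Hessians to drop the last term, at the cost of a factor $\sqrt{\log d}$ in the first. Their Theorem 3 states that zero-respecting $p$th-order methods need
$$
\Omega\Big(\frac{\Delta\sigma_1^2\lambda}{\epsilon^3}\Big)\text{ queries, where }\ \lambda:=\min\Big\{\min_{2\le q\le p}\Big(\frac{\sigma_q}{\sigma_1}\Big)^{\frac1{q-1}},\ \min_{1\le q\le p}\Big(\frac{L_q}{\epsilon}\Big)^{\frac1q}\Big\}.\tag{2}
$$

### 1.1 Our contributions

We prove all three complexity bounds from first principles.

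- **Upper bounds.** A single algorithm, different from those of [1], covers both the HVP and the full-Hessian setting. It improves the middle term of (1) to $\Delta\sqrt{L_2\sigma_1}/\epsilon^2$ and does not incur the factor $\sqrt{\log d}$.
- **Lower bound.** We obtain (2) from a hard function whose properties can be read off a piecewise linear formula. The hidden constant is of order $1/p$, where the estimates in [1] give order $p^{-5/2}$.

| Step | In [1] | Here |
|---|---|---|
| Gradient error | Bias–variance recursion, adaptive batches, random resets | A sum of orthogonal errors |
| Query count | Random, controlled through the iterates | Deterministic |
| Descent | One gradient lemma and three cubic-model lemmas | One lemma |
| Hessian error | Matrix Khintchine inequality | One sample, no concentration |
| Hard function | Estimates imported from [3], plus a bound on tensor slices | A smoothed minimum |
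| Rate of progress | Martingale Chernoff bound | Markov's inequality |

*Table 1: The steps of the two proofs.*

**Two points about the original statements.** First, the upper bounds printed in [1] omit the cost $\sigma_1^2/\epsilon^2$ of the first gradient batch, which their algorithms do pay. We include this lower-order term and show that no algorithm can avoid it (Proposition 1). Second, (2) requires $\Delta\lambda/\epsilon$ to exceed a constant, so that the hard instance has positive dimension. The proof in [1] assumes this, and we put it in the statement.

### 1.2 Further related work

**Upper bounds.** Recursive gradient estimation is due to Nguyen et al. [5], and Fang et al. [6] combined it with normalized steps. Evaluating the Hessian at a random point of the last step, which makes the update unbiased, appears in Shen et al. [7] and Zhang et al. [8]. Our HVP variant is essentially the method of [7] with batch size one. Shen et al. [9] use recursive estimators in a trust-region method of fixed radius.

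The shortest earlier analyses we know use normalized steps with momentum. Tran and Cutkosky [10] analyze a biased update and obtain (1) plus a term $\sigma_1^3/\epsilon^3$. Sadiev et al. [11], following [12], analyze the unbiased update. They need no Lipschitz Hessian, but their leading term $\Delta\sigma_1(\sigma_2+L_1)/\epsilon^3$ does not give (1). For HVPs, our saving over these proofs is modest: there is no momentum recursion and, unlike [10], no bias. The larger saving is that the same argument handles $L_1=\infty$, which neither covers.

**Lower bounds.** We keep the chain structure of Carmon et al. [3] and their method of locating a large partial derivative. We also keep the idea of Arjevani et al. [2] of hiding the next coordinate behind a Bernoulli variable. Versions that rescale whole links of the chain through smooth gates appear in [2, 13]. We replace the link itself, which in [1, 2, 3, 13] is a difference of two products of specially chosen functions. Smoothing a piecewise linear hard instance by repeated averaging is an idea used by Agarwal and Hazan [4] for convex problems.

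### 1.3 Paper organization

Section 2 fixes the model and Section 3 states the results. Appendices A and B contain the complete proofs.

**Notation.** Vectors carry the Euclidean norm. For a tensor $A$ of order $q$, $\|A\|$ is the supremum of $|A[v_1,\dots,v_q]|$ over unit vectors. The *support* of $A$ is the set of $i$ such that some entry with first index $i$ is nonzero. We write $[k]=\{1,\dots,k\}$.

## 2 Setup

**Function classes.** The class $\mathcal F_p(\Delta,L_{1:p})$ consists of the $C^p$ functions $F$, in any dimension, such that $F(0)-\inf F\le\Delta$ and $\nabla^qF$ is $L_q$-Lipschitz for each $q\in[p]$. All parameters are positive.

**Oracles.** Given a query $x$, an oracle in $\mathcal O_p(F,\sigma_{1:p})$ draws an independent seed $z$. It returns an unbiased estimate of $F(x)$ and symmetric tensors $\widehat{\nabla^qF}(x,z)$, $q\in[p]$, with
$$
\mathbb E\,\widehat{\nabla^qF}(x,z)=\nabla^qF(x),\qquad \mathbb E\,\|\widehat{\nabla^qF}(x,z)-\nabla^qF(x)\|^2\le\sigma_q^2 .
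$$

**Optimization protocol.** An algorithm chooses each query, and finally its output, from the earlier answers and its own randomness. It is *zero-respecting* if each of these points is supported in the union of the supports of the derivative estimates received so far.

## 3 Complexity of finding first-order stationary points

### 3.1 Upper bounds

We take steps so short that one HVP per step keeps the gradient estimate accurate. Over such a step, one Hessian sample is also an accurate enough model of the curvature.

> **Algorithm 1.** Let $L=L_1$ in Option I and $L=0$ in Option II. Set $x^{(0)}=0$ and
> $$\delta=\frac{\epsilon}{48},\qquad n=\Big\lceil\frac{\sigma_1^2}{\delta^2}\Big\rceil,\qquad \frac1\eta=\frac{\sigma_2\sqrt n}{\delta}+\Big(\frac{L_2\sqrt n}{\delta}\Big)^{1/2}+\frac L\delta,\qquad T=\Big\lceil\frac{\Delta}{\eta\delta}\Big\rceil .$$
> For $t=0,\dots,T-1$, using a new query for every estimate:
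>
> 1. If $n$ divides $t$, let $g^{(t)}$ be the average of $n$ stochastic gradients at $x^{(t)}$. Otherwise draw $u$ uniformly from $[0,1]$ and let
> $$g^{(t)}=g^{(t-1)}+\widehat{\nabla^2F}\big(x^{(t-1)}+us^{(t-1)},z\big)\,s^{(t-1)}.$$
> 2. Let $B^{(t)}$ be zero (Option I) or one stochastic Hessian at $x^{(t)}$ (Option II).
> 3. Let $s^{(t)}$ minimize $\langle g^{(t)},s\rangle+\frac12\langle s,B^{(t)}s\rangle$ over $\|s\|\le\eta$, and set $x^{(t+1)}=x^{(t)}+s^{(t)}$.
>
> Return $\hat x$, drawn uniformly from $x^{(1)},\dots,x^{(T)}$.

Option I is normalized gradient descent and uses only gradients and HVPs. Option II allows $L_1=\infty$. The analysis rests on two lemmas.

**Lemma 1.** *For every $t$,*
$$\mathbb E\|g^{(t)}-\nabla F(x^{(t)})\|^2\le \frac{\sigma_1^2}{n}+n\big(\sigma_2^2\eta^2+L_2^2\eta^4\big).$$

**Lemma 2.** *Let $B$ be symmetric, and let $s$ minimize $m(s)=\langle g,s\rangle+\frac12\langle s,Bs\rangle$ over $\|s\|\le\eta$. If $\|\nabla^2F(y)-B\|\le D$ whenever $\|y-x\|\le\eta$, then*
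$$\|\nabla F(x+s)\|\le\frac2\eta\big(F(x)-F(x+s)\big)+3\|g-\nabla F(x)\|+2\eta D .$$

The first term in Lemma 2 telescopes, and the parameters make the other two $O(\delta)$ in expectation. This gives the upper bounds.

**Theorem 1.** *Let $F\in\mathcal F_2(\Delta,L_1,L_2)$ and $\epsilon<\sigma_1$. With any oracle in $\mathcal O_2(F,\sigma_1,\sigma_2)$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $3/4$. On every run, its number of queries is*
$$
O\Big(\frac{\Delta\sigma_1\sigma_2}{\epsilon^3}+\frac{\Delta\sqrt{L_2\sigma_1}}{\epsilon^2}+\frac{\Delta L}{\epsilon^2}+\frac{\sigma_1^2}{\epsilon^2}\Big),
$$
*where $L=L_1$ in Option I and $L=0$ in Option II.*

The second term is smaller than its counterpart in (1) by a factor $\sqrt{\sigma_1/\epsilon}$. The last term is absorbed by the first once $\epsilon\le\Delta\sigma_2/\sigma_1$, and it is necessary in general.

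**Proposition 1.** *Let $\epsilon\le\sqrt{\Delta L_1}$. Suppose that an algorithm, for every function and oracle as in Theorem 1, outputs an $\epsilon$-stationary point within $N$ queries with probability at least $3/4$. Then $N\ge\sigma_1^2/(8\epsilon^2)$.*

Thus (1) can hold as printed only for parameters at which it is $\Omega(\sigma_1^2/\epsilon^2)$, and for all such parameters Theorem 1 implies it.

### 3.2 Lower bounds

The hard function is a chain $\sum_i h(x_{i-1},x_i)$. Its link $h$ is a smoothed version of
$$
h_0(a,b)=-\min\{\psi(a),\,b+1\},\qquad \psi(a)=\begin{cases}0,&a\le1,\\ 5(a-1),&1\le a\le2,\\ 5,&a\ge2.\end{cases}\tag{3}
$$
In words, raising a coordinate lowers the objective, up to a cap set by the previous coordinate.

**Lemma 3.** *There is a numerical constant $K$ such that, for every $p\ge1$, some smooth $h:\mathbb R^2\to\mathbb R$ satisfies:*

1. *$h\ge-5$ everywhere, and $h(a,0)\le0$ for all $a$.*
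2. *$h$ vanishes near the origin.*
3. *$\partial_ah\le0$ everywhere, and $\partial_bh(a,b)=-1$ whenever $a\ge3\ge b$.*
4. *$\|\nabla^{q+1}h\|\le5(Kp)^q$ everywhere, for $0\le q\le p$.*

By part 3, the gradient of the chain is large while its last coordinate is zero. By part 2, only one link can reveal a new coordinate. The oracle will omit that link from most of its answers.

**Theorem 2.** *There is a numerical constant $c>0$ with the following property. Let $p\ge1$ and $\Delta,L_{1:p},\sigma_{1:p},\epsilon>0$, define $\lambda$ by (2), and suppose that*
$$d:=\Big\lfloor \frac{c\Delta\lambda}{p\epsilon}\Big\rfloor\ge1 .$$
*Then there are $F\in\mathcal F_p(\Delta,L_{1:p})$ on $\mathbb R^d$ and an oracle in $\mathcal O_p(F,\sigma_{1:p})$, with exact function values, such that any zero-respecting algorithm finds an $\epsilon$-stationary point within $N$ queries with probability at most $100\epsilon^2N/(\sigma_1^2d)$. In particular, constant success probability requires*
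$$N=\Omega\Big(\frac{\Delta\sigma_1^2\lambda}{p\,\epsilon^3}\Big).$$

For fixed $p$, both the bound and the dimension agree with [1, Theorem 3]. Some condition like $d\ge1$ is needed, because the origin is already $\epsilon$-stationary when $\epsilon^2\ge2\Delta L_1$.

## 4 Conclusion

For $p\ge2$ and small $\epsilon$, the quantity $\lambda$ does not depend on $\epsilon$. Theorems 1 and 2 therefore recover the $\epsilon^{-3}$ characterization of [1] at every order $p\ge2$. As in [1], the lower bound concerns zero-respecting algorithms. We have not treated the separate results of [1] on second-order stationary points, and we leave open whether the term $\Delta\sqrt{L_2\sigma_1}/\epsilon^2$ is necessary.

## Appendix A. Upper bounds

### A.1 Proof of Lemma 1

Let $e^{(t)}=g^{(t)}-\nabla F(x^{(t)})$. If $n$ divides $t$, then $\mathbb E\|e^{(t)}\|^2\le\sigma_1^2/n$.

Otherwise, condition on everything before iteration $t$. Write $x=x^{(t-1)}$, $s=s^{(t-1)}$ and $w=\widehat{\nabla^2F}(x+us,z)s$. Then
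$$\mathbb Ew=\int_0^1\nabla^2F(x+us)s\,du=\nabla F(x+s)-\nabla F(x),$$
so $e^{(t)}=e^{(t-1)}+(w-\mathbb Ew)$. The variance of $w$ is at most its mean squared distance from the fixed vector $\nabla^2F(x)s$. Since the oracle is unbiased given $u$, that mean squared distance equals
$$\mathbb E\|w-\nabla^2F(x+us)s\|^2+\mathbb E\|(\nabla^2F(x+us)-\nabla^2F(x))s\|^2\le\sigma_2^2\eta^2+L_2^2\eta^4 .$$
The increment $w-\mathbb Ew$ has conditional mean zero, so the iteration adds at most this amount to $\mathbb E\|e^{(t)}\|^2$. Fewer than $n$ such iterations have occurred since the last reset. ∎

### A.2 Proof of Lemma 2

Let $v=\nabla m(s)=g+Bs$. By first-order optimality, $s$ minimizes $\langle v,\cdot\rangle$ over the ball, so $\langle v,s\rangle=-\eta\|v\|$. Also, $m(s)\le m(-s)$ gives $\langle g,s\rangle\le0$. Hence
$$m(s)=\tfrac12\langle g+v,s\rangle\le-\tfrac\eta2\|v\| .$$
Put $e=\|g-\nabla F(x)\|$. The Hessian bound gives
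$$\|\nabla F(x+\tau s)-\nabla m(\tau s)\|\le e+\tau\eta D\qquad(0\le\tau\le1).$$
Taking $\tau=1$, and separately integrating along the step, we get
$$\|\nabla F(x+s)\|\le\|v\|+e+\eta D,\qquad F(x+s)-F(x)\le-\tfrac\eta2\|v\|+\eta e+\tfrac12\eta^2D .$$
Add $2/\eta$ times the second inequality to the first. ∎

### A.3 Proof of Theorem 1

By the choice of parameters, each of $\sigma_1/\sqrt n$, $\sqrt n\,\sigma_2\eta$, $\sqrt n\,L_2\eta^2$, $L\eta$ and $\Delta/(\eta T)$ is at most $\delta$. Lemma 1 therefore gives $\mathbb E\|e^{(t)}\|\le\sqrt3\,\delta\le2\delta$.

Lemma 2 applies at iteration $t$ with
$$D^{(t)}=L_1\ \text{ (Option I)},\qquad D^{(t)}=\|B^{(t)}-\nabla^2F(x^{(t)})\|+L_2\eta\ \text{ (Option II)}.$$
In the first case $\eta D^{(t)}\le\delta$. In the second, $\eta\,\mathbb ED^{(t)}\le\sigma_2\eta+L_2\eta^2\le2\delta$. Averaging Lemma 2 over $t$ yields
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{2\Delta}{\eta T}+6\delta+4\delta\le12\delta=\frac\epsilon4 ,$$
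and Markov's inequality gives success probability at least $3/4$.

The algorithm uses $n\lceil T/n\rceil\le T+n$ gradients, at most $T$ HVPs and at most $T$ Hessians. The total is at most
$$3T+n\le\frac{3\Delta}{\delta}\Big(\frac{\sigma_2\sqrt n}{\delta}+\Big(\frac{L_2\sqrt n}{\delta}\Big)^{1/2}+\frac L\delta\Big)+4n .$$
Since $\delta<\sigma_1$, we have $n\le2\sigma_1^2/\delta^2$. Substituting gives the stated bound. ∎

## Appendix B. Lower bounds

### B.1 Proof of Lemma 3

Fix a smooth probability density $\kappa$ with compact support in the open unit disc, and let $K=\int\|\nabla\kappa\|$. The density $\kappa_p(y)=p^2\kappa(py)$ is supported in the open disc of radius $1/p$, and $\int\|\nabla\kappa_p\|=Kp$. Define
$$h=h_0*\underbrace{\kappa_p*\dots*\kappa_p}_{p\text{ factors}} .$$
Thus $h(y)$ is a weighted average of $h_0$ over a disc about $y$ of fixed radius less than $1$. Parts 1–3 follow from the corresponding facts about (3):

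1. $h_0\ge-5$ everywhere, and $h_0\le0$ where $b\ge-1$.
2. $h_0=0$ on $[-1,1]^2$.
3. $h_0$ is non-increasing in $a$, and $h_0=-b-1$ where $a\ge2$ and $b\le4$.

For part 4, differentiate $h$ along $q+1$ unit vectors. Put one derivative on $h_0$, which is $5$-Lipschitz, and one on each of $q$ different factors $\kappa_p$. The inequality $\|f*g\|_\infty\le\|f\|_\infty\|g\|_1$ bounds the result by $5(Kp)^q$. ∎

### B.2 Proof of Theorem 2

Let $c=1/(200K)$ and $\beta=\lambda/(20Kp)$, so that $d=\lfloor\Delta\beta/(10\epsilon)\rfloor$. With the constant $x_0:=3/\beta$, define on $\mathbb R^d$
$$F=\sum_{i=1}^df_i,\qquad f_i(x)=\frac{2\epsilon}\beta\,h(\beta x_{i-1},\beta x_i).$$
Lemma 3(4) gives
$$\|\nabla^{q+1}f_i\|\le10\epsilon\,(\lambda/20)^q\qquad(0\le q\le p).\tag{4}$$

**The function is in the class.** By Lemma 3(1), $F(0)-\inf F\le10\epsilon d/\beta\le\Delta$.

Let $P_i$ project onto the one or two coordinates on which $f_i$ depends, so that $\sum_i\|P_iv\|^2\le2\|v\|^2$. For $q\in[p]$ and unit vectors $v_0,\dots,v_q$, inequality (4) and Cauchy–Schwarz give
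$$|\nabla^{q+1}F(x)[v_0,\dots,v_q]|\le10\epsilon\Big(\frac\lambda{20}\Big)^q\sum_i\|P_iv_0\|\,\|P_iv_1\|\le\epsilon\lambda^q\le L_q .$$
Hence $\nabla^qF$ is $L_q$-Lipschitz.

**No point with $x_d=0$ is $\epsilon$-stationary.** For such a point, let $i\in[d]$ be the first index with $\beta x_i<3$. Then $\beta x_{i-1}\ge3$, and Lemma 3(3) gives
$$\partial_iF(x)=2\epsilon\,\partial_bh(\beta x_{i-1},\beta x_i)+2\epsilon\,\partial_ah(\beta x_i,\beta x_{i+1})\le-2\epsilon,$$
where the second summand is absent if $i=d$.

**The oracle.** Let $\rho=\min\{1,100\epsilon^2/\sigma_1^2\}$ and $z\sim\mathrm{Bernoulli}(\rho)$. Given $x$, let $k$ be the index of its last nonzero coordinate, with $k=0$ if $x=0$. Put $f_{d+1}=0$. The oracle returns $F(x)$ and
$$\widehat{\nabla^qF}(x,z)=\nabla^qF(x)+\Big(\frac z\rho-1\Big)\nabla^qf_{k+1}(x),\qquad q\in[p].$$
These estimates are symmetric and unbiased. We have $\mathbb E(z/\rho-1)^2=(1-\rho)/\rho\le\sigma_1^2/(100\epsilon^2)$. By (4), the $q$th variance is therefore at most $\sigma_1^2\lambda^{2(q-1)}\le\sigma_q^2$.

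**Progress is slow.** By Lemma 3(2), every $f_i$ with $i\ge k+2$ vanishes near $x$. The answer thus consists of the derivatives at $x$ of
$$f_1+\dots+f_k+\frac z\rho f_{k+1},$$
and these are supported in $[k+z]$.

Let $z_1,z_2,\dots$ be the seeds. By induction, the first $t$ answers given to a zero-respecting algorithm, and hence its next query or output, are supported in $[z_1+\dots+z_t]$. Finding an $\epsilon$-stationary point within $N$ queries therefore requires $z_1+\dots+z_N\ge d$. By Markov's inequality, this has probability at most
$$\frac{\rho N}d\le\frac{100\epsilon^2N}{\sigma_1^2d}.$$
The last claim of the theorem follows because $d\ge1$ implies $d\ge c\Delta\lambda/(2p\epsilon)$. ∎

The induction is unchanged if each round queries several points with one seed, so the bound also holds for multi-point queries.

### B.3 Proof of Proposition 1

For $\theta=\pm\sqrt2\,\epsilon$, let $F_\theta(x)=\epsilon^2x^2/(2\Delta)+\theta x$ on $\mathbb R$. Both functions have gap $\Delta$ and constant second derivative $\epsilon^2/\Delta\le L_1$. Their derivatives differ by more than $2\epsilon$, so no point is $\epsilon$-stationary for both.

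Let the oracle return the value and derivatives of $F_\theta(x)+zx$, where $z\sim\mathcal N(0,\sigma_1^2)$. Each answer is determined by the query and $\theta+z$. The algorithm therefore identifies $\theta$ from $N$ samples of $\mathcal N(\theta,\sigma_1^2)$, with probability at least $3/4$ under either sign. So the two laws of the sample have total variation distance at least $1/2$. Their Kullback–Leibler divergence is $4N\epsilon^2/\sigma_1^2$, and Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$ gives $N\ge\sigma_1^2/(8\epsilon^2)$. ∎
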